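# Near-Optimal Policy Schedules for Skew-Symmetric Bilinear Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A policy that is optimal for a Skew-Symmetric Bilinear (SSB) utility is generally a mixture. Algorithms such as fictitious play approach it by following one deterministic policy per episode, and are judged by the loss of the mixture played so far. We ask how fast *any* sequence of policies can make this loss fall, with a guarantee independent of the MDP. For probabilistic dominance over totally ordered outcomes, we show that the answer is $\Theta(\log n/n)$ when the number $n$ of episodes is fixed in advance. Our main result is that a single infinite sequence achieves loss $O(\log n\,(\log\log n)^2/n)$ after every episode. Both upper bounds hold for all SSB utilities that respect stochastic dominance. The main result rests on a new rearrangement theorem for distribution functions.

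## 1 INTRODUCTION

An agent with SSB preferences [Fishburn, 1984] may have no best deterministic policy in a Markov decision process (MDP). Gilbert *et al.* [2016] therefore evaluate her whole record. Its *loss* is the margin by which a best response beats it. They drive the loss to zero with fictitious play and a model-free variant, and they focus their experiments on probabilistic dominance, the criterion behind intransitive dice.

This leaves open what the best possible learning curve is. If an optimal mixture uses $m$ policies, playing them in proportion gives loss $O(m/n)$, but $m$ can be huge. Fictitious play can converge at arbitrarily slow polynomial rates [Abernethy *et al.*, 2026]. The best earlier guarantee we know that does not depend on the MDP is $O(n^{-1/2})$. It follows from the theorem of Charikar *et al.* [2025] on sampling from maximal lotteries.

We show that the right order is $\log n/n$. This is exact when $n$ is known, and holds up to a factor $(\log\log n)^2$ when every episode counts.

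For known $n$, our upper bound adapts a rounding argument from bin packing [Eisenbrand *et al.*, 2011]. Our lower bound turns the three permutations of Newman *et al.* [2012] into dice. The new point there is that an opponent confined to the same dice can always exploit the imbalance.

The main difficulty is to do well after all episodes at once. We must order $N$ distribution functions so that every prefix sum is close to its share of the total. For point masses, the van der Corput sequence gives error $O(\log N)$, which is optimal [Schmidt, 1972]. For general distributions, the best bound we can extract from earlier work is $O(\log^{3/2}N)$, using the rearrangement theorem of Banaszczyk [2012] in the manner of Nikolov [2017]. We obtain $O(\log N(\log\log N)^2)$, which settles the exponent of the logarithm.

Section 2 sets up the problem. Section 3 treats a known number of episodes, and Section 4 constructs the infinite schedule.

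## 2 SCHEDULES IN SSB MARKOV DECISION PROCESSES

We consider a finite episodic MDP with bounded episode length and final states $f_1,\dots,f_d$. The utility $\varphi$ is skew-symmetric, takes values in $[-1,1]$, and is extended bilinearly to distributions. A policy $\pi$ induces a final state distribution $\mathbf p^\pi$. The loss of a distribution $\mathbf p$ is
$$L(\mathbf p)=\max_\pi\varphi(\mathbf p^\pi,\mathbf p).$$
By the minimax theorem, some mixture $\mathbf p^*$ of deterministic policies has loss $0$.

A *schedule* is a sequence $\pi_1,\pi_2,\dots$ of deterministic policies. Its *record* after $n$ episodes is $\mathbf p_n=\frac1n\sum_{i\le n}\mathbf p^{\pi_i}$. This is the mixture tracked by Algorithm 1 of Gilbert *et al.* [2016], so it contains no sampling noise. Schedules may depend on the model.

We call $\varphi$ *monotone* if the final states can be numbered so that $\varphi(f_i,f_j)$ is nondecreasing in $i$. Examples are expected utility, threshold probability, and *probabilistic dominance*, $\varphi(f_i,f_j)=\operatorname{sign}(i-j)$.

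**Example 1.** *An agent chooses one of $m$ dice under probabilistic dominance. Die $j$ shows $j$ with probability $1-j\delta$, and $0$ otherwise. For small $\delta$, the best response to a record of dice $1,\dots,n$ is die $n+1$. Fictitious play started at die 1 thus has loss close to 1 for $m-1$ episodes. It has no guarantee that is uniform over MDPs.*

### 2.1 POLICIES AS DICE

From now on, a *die* is a continuous nondecreasing function $F:[0,d]\to[0,1]$ with $F(0)=0$ and $F(d)=1$. Its *mass* $F(J)$ on an interval $J$ is its increment over $J$. The die $F_{\mathbf p}$ is the piecewise linear interpolation of the distribution function of $\mathbf p$. All implied constants below are absolute.

**Lemma 1.** *If $\varphi$ is monotone, then $L(\mathbf p)\le2\|F_{\mathbf p}-F_{\mathbf p^*}\|_\infty$.*

*Proof.* Let $\mathbf q=\mathbf p^\pi$. Summation by parts gives
$$\varphi(\mathbf q,\mathbf p)-\varphi(\mathbf q,\mathbf p^*)=\sum_{j<d}\big(F_{\mathbf p}(j)-F_{\mathbf p^*}(j)\big)\big(\varphi(\mathbf q,f_j)-\varphi(\mathbf q,f_{j+1})\big).$$
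The second factors are nonnegative and sum to at most 2, and $\varphi(\mathbf q,\mathbf p^*)\le0$. □

## 3 FIXING THE NUMBER OF EPISODES

### 3.1 ROUNDING A MIXED POLICY

The next lemma is a variant of Theorem 8 of Eisenbrand *et al.* [2011].

**Lemma 2.** *For dice $F_1,\dots,F_m$ and $x\in[0,1]^m$, some $z\in\{0,1\}^m$ satisfies $\|\sum_i(z_i-x_i)F_i\|_\infty\le\lceil\log_2m\rceil+1$. If $\sum x_i$ is an integer, we can ensure $\sum z_i=\sum x_i$ and drop the $+1$.*

*Proof.* Suppose that $m'\ge2$ coordinates are fractional, and let $G$ be the sum of their dice. Mark $d$, and mark one point where $G$ equals each positive even integer below $m'$. This gives $\lceil m'/2\rceil$ marks.

Keeping $\sum x_iF_i$ fixed at the marks, move the fractional coordinates to a vertex of the resulting polytope in $[0,1]^{m'}$. At most $\lceil m'/2\rceil$ remain fractional. Every point is within $G$-mass 1 of a mark or of $0$, so $\sum x_iF_i$ changes by at most 1.

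After $\lceil\log_2m\rceil$ rounds, at most one coordinate remains to be rounded. The mark $d$ preserves $\sum x_i$, so none remains if this sum is an integer. □

**Theorem 1.** *For every MDP, monotone $\varphi$ and $n\ge1$, some record satisfies $n\|F_{\mathbf p_n}-F_{\mathbf p^*}\|_\infty\le\lceil\log_2n\rceil+1$. Hence $L(\mathbf p_n)\le2(\lceil\log_2n\rceil+1)/n$.*

*Proof.* Write $nF_{\mathbf p^*}=\sum x_iF_i$, where $x\ge0$ and the $F_i$ are the dice of deterministic policies. Choose points where this function equals $1,\dots,n$, the last being $d$. Replace $x$ by a basic nonnegative solution of these $n$ equations. It has at most $n$ positive coordinates, and by monotonicity the function changes by at most 1. Now apply Lemma 2 to the fractional parts, and then Lemma 1. □

### 3.2 NESTED DICE

The logarithm cannot be removed. The following proof uses cyclic differences of counts, which also appear in Franks's [2018] analysis of three permutations.

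**Theorem 2.** *For every $n\ge2$, there is a one-step MDP in which, under probabilistic dominance, every record of $n$ episodes has*
$$L(\mathbf p_n)\ge\frac{\lfloor\log_3(2n/3)\rfloor}{252\,n}.$$

*Proof.* Let $m=\lfloor\log_3(2n/3)\rfloor$. Choose $\gamma\in(1/4,1]$ such that $\gamma n/(2+\gamma)=3^m/2$.

To a word $w\in\{0,1,2\}^{m+1}$, associate three equally likely faces $(r,w+r)$, for $r=0,1,2$. Here $r$ is added to every digit modulo 3, and faces are ordered lexicographically. Comparisons between faces with different $r$ cancel. So $\varphi(w,w')=1/9$ whenever the first digit at which the words differ satisfies $w_j\equiv w'_j+1$.

The actions are the *block* of all words starting with 0, the word $B=10\cdots0$, and the word $C=20\cdots0$. We modify $C$: its face with $r=0$ is replaced by the corresponding face of $B$ with probability $1-\gamma$. This changes only $\varphi(C,B)$, which becomes $\gamma/9$.

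Suppose a record uses the block $a$ times, $B$ $b$ times and $C$ $c$ times. Put $\lambda=9nL(\mathbf p_n)$. Let $\Gamma\ge0$ be 9 times the largest total payoff of a block word against the $a$ block episodes. The possible responses give
$$x:=a-\gamma c\le\lambda,\qquad y:=\gamma b-a\le\lambda,\qquad c-b+\Gamma\le\lambda.$$
Thus $2\lambda\ge x+y\ge\gamma(\Gamma-\lambda)$. This yields $\Gamma\le9\lambda$ and $|x-y|\le(2+\gamma)\lambda$. Since $x-y=(2+\gamma)a-\gamma n$, we get $|a-3^m/2|\le\lambda$.

We now build a block response digit by digit. Let $n_j$ count the block episodes that agree with its first $j$ free digits, so $n_0=a$. Suppose the $n_{j-1}$ remaining episodes split as $(\nu_0,\nu_1,\nu_2)$ according to the next digit. Choosing digit $e$ gains $\nu_{e-1}-\nu_{e+1}$, with indices modulo 3.

Take the largest gain $g_j$. The three gains sum to zero, so the other two lie in $[-2g_j,g_j]$. Their difference is $\pm(3n_j-n_{j-1})$. Hence $g_j\ge|n_j-n_{j-1}/3|$.

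The numbers $\varepsilon_j=n_j-3^{m-j}/2$ satisfy $|\varepsilon_j|\ge1/2$, so
$$9\lambda\ge\Gamma\ge\sum_{j=1}^m\Big(|\varepsilon_j|-\frac{|\varepsilon_{j-1}|}3\Big)\ge\frac m3-\frac\lambda3.$$
Therefore $\lambda\ge m/28$. □

## 4 SCHEDULING ALL EPISODES

The records of Theorem 1 for different $n$ need not extend one another. Our main result shows that requiring them to do so costs very little.

**Theorem 3.** *For every MDP and monotone $\varphi$, some schedule satisfies, for all $n\ge3$,*
$$L(\mathbf p_n)=O\!\left(\frac{\log n\,(\log\log n)^2}{n}\right).$$

It follows from a rearrangement theorem.

**Theorem 4.** *Let $N=2^H$ and $H=2^\ell$, with $\ell\ge1$. Any $N$ dice can be ordered so that, for every $n\le N$,*
$$\Big\|\sum_{i\le n}F_i-\frac nN\sum_{i\le N}F_i\Big\|_\infty=O(H\ell^2).$$

*Proof of Theorem 3.* For $\ell=1,2,\dots$, take the record of $2^{2^\ell}$ episodes from Theorem 1 and order it by Theorem 4. Concatenate these lists. If episode $n$ falls in list $\ell$, then $2^\ell=O(\log n)$ and
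$$n\|F_{\mathbf p_n}-F_{\mathbf p^*}\|_\infty\le\sum_{j\le\ell}(2^j+1)+O(2^\ell\ell^2).$$
Apply Lemma 1. □

The rest of this section proves Theorem 4. We may assume that $\ell$ is large. We use three published facts.

- **(F1)** [Cohen *et al.*, 2015] Given vectors $v_i\in\mathbb R^m$ and $\alpha>0$, there are weights $\rho_i\in[0,1]$, at most $m/\alpha$ of them different from 1, with the following property. If $M=\sum\rho_i^2v_iv_i^\top$, the vectors $y_i=M^{-1/2}\rho_iv_i$ satisfy $\|y_i\|^2\le\alpha$. We work in the range of $M$, where $\sum y_iy_i^\top=I$.
- **(F2)** [Tropp, 2012] Let $X_i$ be independent $m\times m$ matrices with $0\preceq X_i\preceq\alpha I$ and $\sum\mathbb EX_i=\mu I$. Then $\sum X_i\succeq\mu I/2$, except with probability $me^{-\mu/(8\alpha)}$.
- **(F3)** (Matrix Freedman inequality [Tropp, 2011; Bacry *et al.*, 2018].) Let $Y$ be a continuous martingale of symmetric $m\times m$ matrices, with quadratic variation $\preceq\sigma^2I$. Then $\Pr(\sup\|Y-Y_0\|\ge a)\le2me^{-a^2/(2\sigma^2)}$.

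"With high probability" means except with probability $O(N^{-10})$. We take union bounds over $O(N^3)$ such events.

### 4.1 FRACTIONAL SCHEDULES

A *node* of depth $s\le H$ is a dyadic subinterval $u$ of $[0,N]$ of length $2^{-s}N$. Its *tent* $\tau_u$ vanishes outside the interior of $u$, equals 1 at the midpoint, and is affine on each half.

Each die $i$ sits at a node $u_i$ and has a *bias* $b_i\in[-1,1]$. The fraction of it played by episode $t$ is
$$x_i(t)=\frac{|u_i\cap[0,t]|}{|u_i|}+\frac{b_i}2\tau_{u_i}(t).$$
A die with bias $+1$ (resp. $-1$) can *descend* to the left (resp. right) child, with its bias reset to 0. This does not change $x_i$. The *error* is
$$E(t,\theta)=\sum_i\Big(x_i(t)-\frac tN\Big)F_i(\theta).$$

All dice start at the root with bias 0, so $E=0$. We must bring them to the leaves. Doing so one depth at a time with Lemma 2 would cost $O(H^2)$.

Instead, we work on all depths at once, in $O(H)$ stages. In each stage, some dice stay behind and cancel the error of the others at selected thresholds. The errors between these thresholds are correlated across depths so that they do not accumulate.

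### 4.2 THE TIMETABLE

We decide in advance which dice descend in each stage. Only their directions will be random.

Put $\Lambda=H^{30}$ and $D_k=(3/4)^kN$. Let $K\le3H$ be the first index with $D_K<\Lambda$. We define the set $C_{k,s}$ of dice that have depth $s$ at the start of stage $k$, maintaining
$$|C_{k,s}|\le2^sD_k.\tag{1}$$
The set $C_{0,0}$ contains all dice. Dice of depth $H$ never move, and (1) is automatic for them. For $k<K$ and $s<H$, let
$$G_{k,s}=2^{-s}\sum_{i\in C_{k,s}}F_i,\qquad G_k=\sum_{s<H}G_{k,s}.$$
Their total masses are at most $D_k$ and $HD_k$. Stage $k$ uses two kinds of partition of $[0,d]$.

- The *fine cells* are obtained by cutting where $G_k$ first reaches $1,2,\dots$. The *anchors* are $0$ and the cuts at multiples of $H\Lambda=2^{31\ell}$.
- The *$s$-cells* are obtained by cutting at the anchors and where $G_{k,s}$ first reaches $\Lambda,2\Lambda,\dots$. There are at most $3D_k/\Lambda$ of them.

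For $i\in C_{k,s}$, let $v_i$ list the values of $F_i$ at the right ends of the $s$-cells. Apply (F1) with $\alpha=24\cdot2^{-s}/\Lambda$ to obtain $\rho_i$ and $y_i$. At most $2^sD_k/8$ weights differ from 1.

Sample each die of $C_{k,s}$ with probability $1/16$. By (F2) and Markov's inequality, some sample has size at most $|C_{k,s}|/8$ and satisfies $\sum y_iy_i^\top\succeq I/32$. Fix one.

The *absorbers* are the dice in this sample together with those having $\rho_i\ne1$. They keep their depth. The other dice are *movers* and descend once. Then (1) persists, because
$$|C_{k+1,s}|\le2^sD_k/4+2^{s-1}D_k=2^sD_{k+1}.$$

### 4.3 MOVING THE DICE

The position at the start of stage $k<K$ is *regular* if the following hold at each node $u$ of depth $s<H$.

- **(R1)** The sum $M_u$ of $y_ay_a^\top$ over the absorbers at $u$ satisfies $M_u\succeq2^{-s}I/64$. The same sum over all dice at $u$ is $\preceq2^{1-s}I$.
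- **(R2)** The dice at $u$ have total mass at most $2\Lambda$ on each $s$-cell, and at most $2H^6$ on each fine cell.

For $k=K$, regular means that each node holds at most $2\Lambda$ dice.

Assume that stage $k<K$ starts in a regular position. For a mover $i$ and an absorber $a$ at the same node $u$, define
$$c_{ia}=\rho_a\,y_a^\top M_u^{-1}y_i,\qquad\widetilde F_i=F_i-\sum_ac_{ia}F_a.$$
Since $\sum_ac_{ia}v_a=M^{1/2}y_i=v_i$, the function $\widetilde F_i$ vanishes at the ends of all $s$-cells. Compensating one coordinate with others in this way recalls the Gram–Schmidt walk [Bansal *et al.*, 2018].

The matrix $(c_{ia})$ equals $PQ^\top$, where $P$ has rows $y_i^\top M_u^{-1/2}$ and $Q$ has rows $\rho_ay_a^\top M_u^{-1/2}$. By (R1), both have operator norm $O(1)$ and rows of squared length $O(1/\Lambda)$. Hence
$$\|(c_{ia})\|_{\rm op}=O(1),\qquad\sum_ac_{ia}^2=O(1/\Lambda),\qquad\sum_ic_{ia}^2=O(1/\Lambda).\tag{2}$$

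For each $0\le j<31\ell$, group the fine cells from left to right into *runs* of $2^j$ cells. Let $h_i$ list the increments of $\widetilde F_i$ over all runs of all sizes.

**Lemma 3.** *For an absolute constant $C_0$, we have $\|h_i\|^2\le C_0\ell$.*

*Proof.* Let $T_J$ be the total variation of $\widetilde F_i$ on the $s$-cell $J$. Then $T_J\le F_i(J)+\sum_a|c_{ia}|F_a(J)$. By Cauchy–Schwarz, (R2) and (2),
$$\sum_JT_J^2\le2+4\Lambda\sum_ac_{ia}^2=O(1).$$
An $s$-cell contained in a run contributes nothing to the run's increment, and the run overlaps at most two other $s$-cells. So the runs of one size contribute at most $2\sum_JT_J^2$ to $\|h_i\|^2$. □

The next lemma supplies the correlation across depths. Its feedback is inspired by self-balancing walks [Alweiss *et al.*, 2021; Chewi *et al.*, 2022] and by vector balancing on trees [Kulkarni *et al.*, 2024].

**Lemma 4.** *Let each node $u$ of depth less than $H$ carry a matrix $V_u$, whose columns lie in the unit ball of a common Euclidean space. There are centered, jointly Gaussian vectors $g_u$, with one coordinate per column, such that:*

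1. *every coordinate has variance at least $1/4$;*
2. *for every integer $t\in[0,N]$, both $z(t)=\sum_u\tau_u(t)V_ug_u$ and $(\sqrt{\tau_u(t)}\,g_u)_u$ have covariance $\preceq I$.*

*In particular, each $g_u$ has covariance $\preceq I$.*

*Proof.* Take independent standard Gaussian vectors $\xi_u$ and work downwards from the root. Let $\bar z$ be the average of $z$ at the two ends of $u$. It depends only on the strict ancestors of $u$. Their tents are affine on $u$, so at the midpoint $t_u$ we have $z(t_u)=\bar z+V_ug_u$. Define
$$g_u=(I+V_u^\top V_u)^{-1}(\xi_u-V_u^\top\bar z).$$
Since $\xi_u$ is independent of $\bar z$, the covariance of $g_u$ dominates $(I+V_u^\top V_u)^{-2}$. By Jensen's inequality, this matrix has diagonal entries at least $1/4$.

The definition gives $V_u^\top z(t_u)=\xi_u-g_u$. Therefore
$$\|\bar z\|^2\ge\|z(t_u)\|^2-2\langle\xi_u-g_u,g_u\rangle\ge\|z(t_u)\|^2+\|g_u\|^2-\|\xi_u\|^2.$$
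By convexity of the squared norm, induction on the midpoints yields
$$\|z(t)\|^2+\sum_u\tau_u(t)\|g_u\|^2\le\sum_u\tau_u(t)\|\xi_u\|^2\le\|\xi\|^2.$$
Both vectors in the statement are thus images of $\xi$ under linear contractions. □

We now use Brownian rounding, in the tradition of Bansal [2010]. A mover is *active* while $|b_i|<1$. Put $\eta=H^{-8}$.

> **Algorithm 1: Ordering dice**
>
> **for** $k=0,\dots,K-1$ **do**
>
> 1. Apply Lemma 4 to the vectors $h_i/\sqrt{C_0\ell}$ of the active movers.
> 2. Let their biases follow a Brownian motion with this covariance. Let each absorber follow $db_a=-\sum_ic_{ia}\,db_i$.
> 3. Whenever a mover becomes inactive, recompute the covariance.
> 4. When no mover is active, let all movers descend.
>
> **Abort** if a position at $k\le K$ is not regular, if an absorber's bias reaches $\pm\eta$, or if a stage lasts for time $H^2$.

All processes below are stopped if the algorithm aborts. At the start of each stage, every bias lies in $[-\eta,\eta]$.

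An active mover has variance rate at least $1/4$. So its expected remaining active time is at most 4, whatever the past. By iterating Markov's inequality,
$$\Pr(\text{it is still active after a further time }r\mid\text{past})\le2^{1-r/8}.\tag{3}$$

**Lemma 5.** *Algorithm 1 aborts with probability $o(1)$.*

*Proof.* By (3), no stage lasts for time $H^2$, with high probability.

By (2), the increments that a die receives as an absorber form a martingale with quadratic variation $O(H^3/\Lambda)$. By (F3), this martingale stays within $\eta/3$ of zero with high probability. An absorber's bias is a difference of two of its values, so it does not reach $\pm\eta$.

For regularity, fix $k\le K$ and a node $u=[t_0,t_1]$ of depth $s$. Let $X_i$, for $i\in C_{k,s}$, be deterministic matrices of size at most $N$ with
$$0\preceq X_i\preceq I,\qquad2^{-s}\sum_iX_i\preceq\mu I,\qquad\mu\ge H^6.$$
We claim that, with high probability, if the start of stage $k$ is reached, then
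$$\Big\|\sum_{i\text{ at }u}X_i-2^{-s}\sum_iX_i\Big\|\le\mu/64.\tag{4}$$

The two terms in (4) are the final and initial values of the continuous martingale
$$Y=\sum_i\big(x_i(t_1)-x_i(t_0)\big)X_i.$$
Stop it if its deviation reaches $\mu/64$.

Only dice at strict ancestors of $u$ make $Y$ move. Such a die, of depth $s_i$, has coefficient $(1\pm b_i)2^{s_i-s}$. By Lemma 4 and (2), the biases at one node have covariance rate $\preceq O(1)I$. So the biases at all ancestors together have covariance rate $\preceq O(H)I$. The quadratic variation of $Y$ therefore grows at rate at most
$$O(H)\sum_i4^{s_i-s}X_i^2\preceq O(H)\,Y_{\rm start}\preceq O(H\mu)I.$$
Here the sum is over those dice, and $Y_{\rm start}$ is the value at the start of the current stage. The total time is at most $3H^3$. By (F3), (4) fails with probability at most $2Ne^{-\Omega(H^2)}$.

To get (R1), take $X_i=y_iy_i^\top/\alpha$ and $\mu=\Lambda/24$, first for all dice and then with $X_i=0$ for the movers. To get (R2), take $X_i=F_i(J)$, with $\mu=\Lambda$ for $s$-cells and $\mu=H^6$ for fine cells. For $k=K$, take $X_i=1$ and $\mu=\Lambda$, using (1). □

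### 4.4 BOUNDING THE ERROR

**Lemma 6.** *Fix an integer $t$ and a threshold $\theta$. With high probability, either Algorithm 1 aborts or it ends with $|E(t,\theta)|=O(H\ell^2)$.*

*Proof.* Choose a chain of nodes $u^0\supset\dots\supset u^H$ containing $t$, and write $\tau_s=\tau_{u^s}(t)$. All other tents vanish at $t$, and $\tau_{s+1}\le2\tau_s$.

Let $J_k$ be the fine cell of stage $k$ that contains $\theta$, and let $\theta_k$ be its left end. During stage $k$,
$$dE(t,\theta)=\frac12\sum_{\text{movers}}\tau_{u_i}(t)\widetilde F_i(\theta_k)\,db_i+\frac12\sum_{\text{all dice}}\tau_{u_i}(t)\big(F_i(\theta)-F_i(\theta_k)\big)\,db_i.\tag{5}$$

*The first sum.* The function $\widetilde F_i$ vanishes at the last anchor not exceeding $\theta_k$. The interval from that anchor to $\theta_k$ is a union of at most $31\ell$ runs. Thus $\widetilde F_i(\theta_k)=\langle h_i,\psi\rangle$, where $\psi$ does not depend on $i$ and $\|\psi\|^2\le31\ell$. By the bound on $z(t)$ in Lemma 4, the first sum has variance rate $O(\ell^2)$.

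By the other bound in Lemma 4, this rate is also at most $\sum\widetilde F_i(\theta_k)^2$, summed over the active movers on the chain. Express $\widetilde F_i(\theta_k)$ as an increment from the left end of its $s$-cell. Then (2) and (R2) show that each node contributes $O(\Lambda)$ to this sum.

So by (3), from any stopping time, the expected remaining quadratic variation in the stage is
$$O\Big(\int_0^\infty\min\{\ell^2,\,H\Lambda2^{-r/8}\}\,dr\Big)\le C_1\ell^3$$
for an absolute constant $C_1$. Let $Q_k$ be the quadratic variation accumulated in stage $k$. Iterating Markov's inequality gives $\Pr(Q_k>2jC_1\ell^3\mid\text{past})\le2^{-j}$. Hence
$$\mathbb E\big[e^{Q_k/(8C_1\ell^3)}\mid\text{past}\big]\le2.$$
Since $K\le3H$, we have $\sum_kQ_k=O(H\ell^3)$ with high probability. By (F3), the first sum then contributes $O(H\ell^{3/2})$ in total, with high probability.

*Absorbers in the second sum.* By (R2), they contribute at most $2\eta H^6$ per node and stage. Their total contribution is $O(1)$.

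*Movers in the second sum.* If the timetable has die $i$ leave depth $s$ in stage $k$, put $w_{i,s}=\tau_sF_i(J_k)$. If it never does, put $w_{i,s}=0$. These numbers are deterministic, and
$$\sum_{i,s}2^{-s}w_{i,s}\le\sum_kG_k(J_k)\le3H.\tag{6}$$
The movers contribute at most
$$W=\sum_{i,s}w_{i,s}\,\mathbf 1[\,i\text{ visits }u^s\,].$$

We bound $W$ with a potential. Put $q=(1+\eta)/2$ and $\delta=1-1/\ell$, and define
$$U_{i,s}=\sum_{j\ge0}q^j(2-\delta^j)\,w_{i,s+j},\qquad R_{i,s}=\frac q\ell\sum_{j\ge0}(q\delta)^j\,w_{i,s+1+j}.$$
Then $U_{i,s}=w_{i,s}+qU_{i,s+1}+R_{i,s}$ and $R_{i,s}\le U_{i,s+1}$.

We have $q^j\le2^{1-j}$ for $j\le H$, and $w_{i,s+1+j}\le\min\{2^{j+1}\tau_s,1\}$. Apply Cauchy–Schwarz and split the resulting sum at $j=2\ell$:
$$U_{i,s+1}^2\le O(\ell)\,R_{i,s}\sum_{j\ge0}(q/\delta)^jw_{i,s+1+j}\le O(\ell^2)\,R_{i,s}\Big(\tau_s+\frac1H\Big).\tag{7}$$

A die off the chain has potential 0. A die at $u^s$ has potential $U_{i,s}$, except while it is a mover, when its potential is
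$$w_{i,s}+\frac{1\pm b_i}2\,U_{i,s+1}+(1-b_i^2)R_{i,s}.$$
The sign is chosen so that the fraction equals 1 if the die descends to $u^{s+1}$. A term in $1-b_i^2$ is used similarly by Bansal *et al.* [2016].

Let $\Psi$ be the total potential plus the terms of $W$ for completed descents. It does not increase when a stage starts, because $|b_i|\le\eta$. It does not change when dice descend. Initially $\Psi\le12H$ by (6), and finally $\Psi\ge W$.

During a stage, the drift of $\Psi$ is at most $-\frac14\sum R_{i,s}$, summed over the active movers on the chain. The coefficient $a_i$ of $db_i$ satisfies $|a_i|\le3U_{i,s+1}$.

To bound the variance rate, use part 2 of Lemma 4 for the nodes with $\tau_s\ge1/H$. For the other nodes, use $\operatorname{Cov}(g_u)\preceq I$ and Cauchy–Schwarz over at most $H$ nodes. With (7), the rate is at most
$$O(1)\sum_i\frac{a_i^2}{\tau_s+1/H}\le O(\ell^2)\sum_iR_{i,s}.$$
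Hence $\exp(c\Psi/\ell^2)$ is a supermartingale for a small absolute $c>0$. By Markov's inequality, $W=O(H\ell^2)$ with high probability. □

*Proof of Theorem 4.* Choose thresholds at which $\sum_iF_i$ equals $0,1,\dots,N$, the first being $0$ and the last $d$. By Lemmas 5 and 6, some run of Algorithm 1 does not abort and has $|E|=O(H\ell^2)$ at all these thresholds and all integers $t$. Each node then holds at most $2\Lambda$ dice.

Now empty the nodes from the root downwards. At each node, apply Lemma 2 to the numbers $(1+b_i)/2$ and let the dice descend. A node with at most $8\Lambda$ dice sends at most $4(1+\eta)\Lambda+O(\ell)\le6\Lambda$ to each child. By induction, no node ever holds more than $8\Lambda$ dice. Each node thus adds $O(\ell)\tau_u(t)$ to the error, for a total of $O(H\ell)$.

All dice are now at leaves, so $x_i(t)\in\{0,1\}$ for integer $t$. By monotonicity, the error bound extends to every $\theta$ at an additional cost of 1.

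Order the dice by their leaves. Let $n_t$ be the number of dice in the first $t$ leaves. Taking $\theta=d$ gives $|n_t-t|=O(H\ell^2)$. If $n_{t-1}\le n\le n_t$, the sum of the first $n$ dice lies between the sums of the first $n_{t-1}$ and the first $n_t$. Both are within $O(H\ell^2)$ of $\frac nN\sum_iF_i$. □

## 5 Conclusion

Under probabilistic dominance, the best loss that can be guaranteed after $n$ episodes in every MDP is $\Theta(\log n/n)$. One schedule comes within a factor $O((\log\log n)^2)$ of this for all $n$ at once, for any monotone SSB utility. We have not determined whether that factor can be removed.

Our schedules use the model, while the lower bound applies to every agent that plays one deterministic policy per episode. It remains to find how closely a model-free learner can follow this curve, and what the curve becomes for partially ordered outcomes.
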